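# A short proof of selection consistency for BS-SIM under explicit error and design conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** BS-SIM fits a single index model by cubic spline least squares with the SICA penalty. Its main theorem, due to Cheng, Zeng and Zhu, asserts that under irrepresentable conditions some local minimizer has the correct signs with probability $1-o(e^{-n^c})$. The printed statement omits hypotheses and, read literally, is false. We supply sufficient hypotheses and give a short, self-contained proof for every $c\in(0,2/5)$ and every link with a bounded continuous second derivative. We take the dimension fixed, the errors sub-Gaussian, the tuning parameter of exact order $n^{c-2/5}$, and the free constant in the irrepresentable conditions at most one. The predictors are bounded, have smooth conditional laws given the index, and fill the knot intervals regularly. We verify these design conditions for positive $C^2$ densities on an ellipsoid, with explicit knots. The proof differentiates the loss once, applies one concentration bound, and completes a square.

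**MSC 2010 subject classifications:** Primary 62H12; secondary 62G08.

**Keywords and phrases:** Single index model, sign consistency, regression spline, SICA, variable projection.

## 1. Introduction

In the single index model, a response $Y$ depends on a predictor $X\in\mathbb R^p$ through

$$Y=f(X^T\theta_0)+\varepsilon, \tag{1}$$

where both the link $f$ and the index $\theta_0$ are unknown. Selecting variables in this model means finding the nonzero coordinates of $\theta_0$.

For a linear link, Zhao and Yu [16] related the sign consistency of LASSO to an irrepresentable condition. Lv and Fan [12] obtained weaker conditions for concave penalties, including the SICA family. General losses are treated in [9, 11] by constructing a solution of the optimality equations and controlling the Hessian. For an unknown link, Liang et al. [10] studied profile least squares with the SCAD penalty, and Neykov et al. [13] studied the linear LASSO under Gaussian designs.

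Cheng, Zeng and Zhu [1] combined the SICA penalty with the spline method of Wang and Yang [15] and named the result BS-SIM. Their Theorem 3 states its selection consistency. Their treatment draws on [12] and on the spline estimates of [15], where the fit and its first two derivatives in the index are controlled in the supremum norm. The proof is in a supplement that we could not consult, so our comparisons rest on the main text of [1]. We know of no other proof.

In this paper we prove the theorem directly. Near $\theta_0$, the loss equals a quadratic plus a remainder with a small Lipschitz constant, and such a remainder cannot move a minimizer off the kink of the penalty. The argument needs no preliminary consistency theorem, no Hessian of the loss, no supremum norm theory for spline fits, and no solution of the optimality equations.

We keep the estimator, smoothness of $f$, number of knots, range of $c$ and probability bound of [1]. The literal statement cannot be kept, because it permits an arbitrarily small tuning parameter and errors with only two moments. Each of these makes it false. It also leaves the design, the knots and a constant in the irrepresentable conditions unrestricted. Our hypotheses on these points are given in Section 3. With the knots of Section 2.2, they cover every predictor density allowed in [15].

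The ingredients are classical. The derivative of a least squares projection is due to Golub and Pereyra [5] and is also used in [15]. Centering the predictor at its conditional mean given the index is familiar from Ichimura [6]. Rescaling the penalized criterion follows Knight and Fu [8], and the scaling used here appears for the linear LASSO in [7]. Comparing a point with one whose inactive coordinates vanish is in the spirit of Fan and Li [4].

Section 2 defines the estimator, and Section 3 states the results. Section 4 shows why the printed statement needs amending, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. Methods

### 2.1. Spline estimation and regularization

Let $(x_i,y_i)$, $1\le i\le n$, be an i.i.d. sample from (1), with $p\ge2$, $f$ and $\theta_0$ fixed. An identifiability constraint expresses $\theta$ through $\phi=(\theta_2,\dots,\theta_p)^T$. We allow any constraint for which $\theta(\phi)$ is $C^2$ on a neighborhood of a small closed ball $V$ centered at the true value $\phi_0$. This includes the two usual ones, namely $\theta_1=1$, and unit length with $\theta_1>0$. Let $J$ be the Jacobian of $\theta(\phi)$ at $\phi_0$.

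On $\mathbb R^n$ we use the inner product $\langle b,b'\rangle=n^{-1}\sum_i b_ib_i'$ and its norm $\|\cdot\|$. Products and functions of such vectors are taken entrywise. The Euclidean norm of a parameter vector is $|\cdot|$. Let $\mathbf X$ be the design matrix, with columns $\mathbf X_j$, and write $\mathbf Y=\mu+\varepsilon$ with $\mu=f(\mathbf X\theta_0)$. For each $\phi$, put

$$\mathbf t=\mathbf X\theta,\qquad \Lambda=t_{\max}-t_{\min},\qquad \mathbf u=(\mathbf t-t_{\min})/\Lambda,$$

with $\mathbf u=0$ if $\Lambda=0$.

The knots lie at nonrandom fractions $0<\tau_1<\dots<\tau_N<1$ of the range of $\mathbf t$. These fractions divide $[0,1]$ into $N+1$ *cells*, and we set $h=1/(N+1)$. Let $\mathcal S$ be the space of cubic splines on these cells. Let $P=P_\phi$ be the orthogonal projection onto $\{s(\mathbf u):s\in\mathcal S\}$, and let $Q=I-P$. The BS-SIM criterion is

$$R(\phi)=H(\phi)+\lambda\sum_{j=1}^{p-1}\rho(|\phi_j|),\qquad H(\phi)=\|Q\mathbf Y\|^2,\qquad \rho(x)=\frac{(a+1)x}{a+x}.$$

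Here $a\in(0,\infty]$ is fixed. The value $a=\infty$ gives $\rho(x)=x$, which is the method called BL-SIM in [1].

### 2.2. Tuning parameter and knots

Fix $c\in(0,2/5)$, and let

$$\lambda\asymp n^{c-2/5},\qquad \delta=n^{c/2-2/5}.$$

Knot locations are not prescribed in [1], and Theorem 1 allows general ones. A concrete choice is

$$\tau_1,\dots,\tau_N\ \text{ equally spaced from }\gamma\text{ to }1-\gamma,\qquad \gamma=\max\{h,\ (\delta^2\log n)^{2/(p-1)}\}. \tag{2}$$

When $N\asymp n^{1/5}$ and $p<9-10c$, this is the uniform choice $\tau_j=jh$ for large $n$. In higher dimensions it widens the two end cells, where observations are scarce.

## 3. Theoretical properties

We retain two of the three regularity conditions of [1], with their labels. Condition (A2), on the Hessian of the population risk, is not needed.

**(A1)** The function $f''$ is continuous and bounded.

**(A3)** $N\asymp n^{1/5}$.

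For the errors and predictors we assume the following.

**(B1)** The predictor $X$ is bounded. The error is independent of $X$, and $Ee^{s\varepsilon}\le e^{\sigma^2s^2/2}$ for some $\sigma$ and all real $s$.

**(B2)** The conditional laws of $X$ can be chosen so that, for every $C^2$ function $\psi$, the map $(\phi,t)\mapsto E[\psi(X)\mid X^T\theta=t]$ is Lipschitz with constant $L_0\|\psi\|_{C^2}$. Here $\phi\in V$, and $t$ ranges over the convex hull of the support of $X^T\theta$. The norm is taken over the convex hull of the support of $X$.

We also need the observations to determine the spline. Let $d_i$ be the total length of the cell containing $u_i$ and of up to two neighboring cells on each side. Given a constant $M$, call the design **regular** if the following hold for all $\phi\in V$.

**(R1)** We have $\Lambda\ge1/M$, and every cell has length at least $h/M$.

**(R2)** Every cell contains some $u_i$. When a cell is cut into seven equal parts, each part contains at least a fraction $1/M$ of the points in that cell.

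**(R3)** We have $d_i\le Mh$ for all but at most $Mn\delta^2$ indices $i$.

For uniform knots and $M\ge5$, condition (R3) is automatic.

### 3.1. Intuition and notations

Under (A1) and (A3), the approximation error and the fitted noise are both $O(\delta)$. The proof rests on the relations

$$h^2=o(\delta),\qquad N=o(n\delta^2),\qquad \delta=o(\lambda),\qquad N\delta=o(1). \tag{3}$$

The first three hold because $c>0$, and they make the error of the fit negligible beside the penalty. The last holds because $c<2/5$, and it keeps that error small after one differentiation.

As in [1], let $\bar F_0$ be the Jacobian of $\phi\mapsto P_\phi\mu$ at $\phi_0$, and let $\bar C_0=\bar F_0^T\bar F_0/n$. We use right derivatives if there is a tie at $t_{\min}$ or $t_{\max}$. Block 1 consists of the nonzero coordinates of $\phi_0$, and block 2 of the others. Conditions on an empty block are void. Let $w$ be the vector with entries $\rho'(|\phi_{0,j}|)\operatorname{sign}(\phi_{0,j})$ for $j$ in block 1, and let $b_0$ be the smallest $|\phi_{0,j}|$ in that block.

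### 3.2. Selection consistency

**Condition 1 (Irrepresentable conditions).** *For fixed constants $\bar L_1<\infty$ and $\eta>0$,*

$$\|\bar C_0^{-1}(11)\|_\infty\le\bar L_1,\qquad \|\bar C_0(21)\bar C_0^{-1}(11)\,w\|_\infty\le\rho'(0+)-\eta .$$

In [1], the second inequality is replaced by

$$\|\bar C_0(21)\bar C_0^{-1}(11)\|_\infty\le\bar L_2<\bar L\,\frac{\rho'(0+)}{\rho'(b_0-\lambda\bar L_3)}. \tag{4}$$

Since $\rho'$ is nonincreasing, (4) with $\bar L\le1$ implies our inequality, with $\eta=\rho'(0+)-\bar L_2\rho'(b_0)>0$. For $a=\infty$, our second inequality is the irrepresentable condition for BL-SIM.

Let $\mathcal G_n$ be the event that $R$ has a local minimizer $\hat\phi$ with $\operatorname{sign}(\hat\phi)=\operatorname{sign}(\phi_0)$.

**Theorem 1.** *Assume (A1), (A3), (B1) and (B2), and let $\lambda\asymp n^{c-2/5}$ with $c\in(0,2/5)$. There are a constant $\kappa>0$ and events $\mathcal E_n$ such that, for all large $n$,*

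$$\Pr(\mathcal E_n)\ge1-\exp(-\kappa n^{c+1/5})$$

*and the following holds. On $\mathcal E_n$, if the design is regular and satisfies Condition 1, then $\mathcal G_n$ occurs, with $|\hat\phi-\phi_0|=O(\lambda)$.*

The next result verifies the design hypotheses. Its assumption on the density is weaker than that of [15], where the density is $C^4$ and bounded away from zero on a ball.

**Theorem 2.** *Suppose that $X$ is supported on a closed solid ellipsoid, on which it has a positive $C^2$ density. Then (B2) holds for small enough $V$. Under (A3) and with the knots (2), there is an $M$ for which the design is regular with probability $1-o(e^{-n^c})$.*

Because $\bar C_0$ is random, Condition 1 can be imposed in several ways. Each gives the rate stated in [1]. Put

$$\Sigma=J^TE\big[f'(X^T\theta_0)^2\operatorname{Cov}(X\mid X^T\theta_0)\big]J .$$

**Corollary 3.** *Under the assumptions of Theorem 1, suppose that the design is regular with probability $1-o(e^{-n^c})$, as it is in Theorem 2.*

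*(a) If Condition 1 holds with probability $1-o(e^{-n^c})$, then $\Pr(\mathcal G_n)=1-o(e^{-n^c})$.*

*(b) For almost every design sequence that satisfies Condition 1 for all large $n$, we have $\Pr(\mathcal G_n\mid\mathbf X)=1-o(e^{-n^c})$.*

*(c) Almost surely, $\bar C_0\to\Sigma$. If $\Sigma$ satisfies Condition 1 in place of $\bar C_0$, then $\Pr(\mathcal G_n)=1-o(e^{-n^c})$.*

Parts (a) and (b) are Theorem 3 of [1], read unconditionally and conditionally on the design. Part (c) gives Corollary 5(a) of [1] and identifies the limiting matrix. The case $a=\infty$ gives the corresponding BL-SIM statements when $\bar C_0^{-1}(11)$ is bounded.

**Remark 1.** For $c<1/5$, Theorem 1 holds without (B2). It then also holds for uniformly bounded deterministic designs.

## 4. Examples

**Example 1 (The tuning parameter and the error tails).** Let $X$ be uniform on the unit disc, with $f(t)=t$, $\theta=(1,\phi)^T$, $\phi_0=0$ and uniform knots satisfying (A3). Conditions (A1) and (A2) of [1] hold, and the irrepresentable conditions are void. The matrix $\bar C_0$ does not involve the errors, so Corollary 3(c) gives $\|\bar F_0\|^2\to1/4$ whatever their law.

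Condition on a regular design without ties for which $\|\bar F_0\|\ge1/3$. The event $\mathcal G_n$ requires $|H'(0)|\le\lambda\rho'(0+)$. Since $H'(0)=-\langle\mathbf Y,P'\mathbf Y\rangle$, where $P'$ is the derivative of $P_\phi$ at $0$, replacing $\varepsilon$ by $-\varepsilon$ changes $H'(0)$ by $4\langle\varepsilon,\bar F_0\rangle$. For symmetric errors it follows that

$$\Pr(\mathcal G_n^c\mid\mathbf X)\ge\tfrac12\Pr\big(|\langle\varepsilon,\bar F_0\rangle|>\lambda\rho'(0+)\mid\mathbf X\big).$$

With normal errors and $\lambda=1/n$, the right side tends to $1/2$. Hence the printed requirement $\lambda=O(n^{c-2/5})$ is insufficient.

Now take Student $t_3$ errors and any $\lambda\le1$. Some entry of $\bar F_0$ has absolute value at least $1/3$. By symmetry, $|\langle\varepsilon,\bar F_0\rangle|$ is at least the absolute value of the corresponding term with conditional probability at least $1/2$. The failure probability is therefore at least $\frac14\Pr(|\varepsilon_1|>3n\rho'(0+))\asymp n^{-3}$. Hence a finite variance cannot give an exponential rate.

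**Example 2 (The constant $\bar L$).** In [1], any $\bar L\in(0,\infty)$ is permitted in (4). Let $f(t)=t$ and $\theta_0=(1,1,0)^T$, under the constraint $\theta_1=1$. Let

$$(X^T\theta_0,X_2,X_3)=(T_1,\,T_2,\,mT_2+T_3),$$

where $T$ is uniform on the unit ball and $m>\rho'(0+)/\rho'(1)$. Take normal errors and uniform knots. Then $\bar C_0(21)\bar C_0^{-1}(11)\to m$, so (4) holds with a large $\bar L$.

However, formula (10) below shows that $R$ decreases when $z_2$ increases from zero with $\tilde z$ fixed. Thus for every $K$, with probability tending to one, no local minimizer within $K\lambda$ of $\phi_0$ has the correct signs.

**Example 3 (The end cells).** Let $X$ be uniform on the unit ball, with $|\theta_0|=1$, uniform knots and $p>9-10c$. At $\theta_0$, the intervals $[-1,-1+h]$ and $[-1,-1+5h]$ both have probability of order $h^{(p+1)/2}=o(n^{c-1})$. With probability $e^{-o(n^c)}$, one index value lies in the first interval and no other lies in the second.

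On this event the second B-spline vanishes at every observation, so the matrix inverted in [1] to define the fit is singular. In these dimensions, uniform knots leave that formula undefined with probability much larger than $e^{-n^c}$.

## 5. Conclusion

Under the stated conditions, the selection consistency of BS-SIM and BL-SIM follows from a first order estimate of the profile loss. The examples show that restrictions on the tuning parameter, the tails, the constant $\bar L$ and the knots are called for. We do not claim that ours are the weakest possible. Unbounded predictors, growing dimension and data-dependent knot fractions are not covered.

## Supplementary Material

### S1. Proof of Theorem 1

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. The design is regular, except in the probability calculation of Lemma 3.

A dot denotes the right derivative with respect to $\phi$ in a unit direction $v$. It exists for $t_{\min}$ and $t_{\max}$, which are extremes of finitely many smooth functions. Recall that a continuous function on a convex set is $L$-Lipschitz if all these derivatives are bounded by $L$. The bounds $O(\cdot)$ and $o(\cdot)$ are nonrandom and uniform in $\phi$ and $v$. For vectors in $\mathbb R^n$ they refer to $\|\cdot\|$.

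Let $\tilde{\mathcal S}$ be the space of $C^1$ piecewise cubics on the cells. It has dimension $2N+4$, and it contains $s$ and $s'$ for every $s\in\mathcal S$. Let $\tilde P$ be the projection onto $\{s(\mathbf u):s\in\tilde{\mathcal S}\}$.

Define the linear map $D$, which returns the slope of the fitted spline, by

$$Db=s'(\mathbf u)/\Lambda,\qquad\text{where } s\in\mathcal S\text{ and } s(\mathbf u)=Pb .$$

Finally, put

$$\zeta=\Lambda\dot{\mathbf u}=\mathbf X\dot\theta-\ell(\mathbf t),\qquad \ell(t)=\dot t_{\min}+\dot\Lambda\,(t-t_{\min})/\Lambda .$$

By (R1), $\ell$ is affine with bounded coefficients. Hence $\zeta_i$ is an affine function of $x_i$ with bounded coefficients.

**Lemma 1 (Differentiation).** *The map $D$ is well defined, and $\|Db\|\le CN\|Pb\|$. Moreover,*

$$\dot Pb=Q(\zeta\,Db)+D^T(\zeta\,Qb). \tag{5}$$

*Both $P$ and $\tilde P$ are $CN$-Lipschitz on $V$ in operator norm.*

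*Proof.* Let $s\in\tilde{\mathcal S}$, and let $I$ be a cell containing $n_I$ points. In each of parts 1, 3, 5 and 7 of $I$, choose a point $u_i$ at which $|s|$ is smallest. By (R2), at each chosen point $s^2$ is at most $Mn_I^{-1}\sum_{u_i\in I}s(u_i)^2$. The four points are at least $|I|/7$ apart, so Lagrange interpolation gives

$$\sup_I s^2+|I|^2\sup_I (s')^2\le \frac{C}{n_I}\sum_{u_i\in I}s(u_i)^2 .$$

Thus $s(\mathbf u)$ determines $s$. Multiplying by $n_I$, summing over the cells and using (R1) gives $\|s'(\mathbf u)\|\le CN\|s(\mathbf u)\|$. This proves the claims about $D$.

Since evaluation at $\mathbf u$ is injective, $P$ is locally a $C^1$ function of $\mathbf u$. For fixed $s\in\mathcal S$, differentiating $Ps(\mathbf u)=s(\mathbf u)$ gives $\dot Ps(\mathbf u)=Q(\dot{\mathbf u}\,s'(\mathbf u))$. In other words, $\dot PPb=Q(\zeta Db)$. Differentiating $P=P^2$ gives $\dot P=\dot PP+(\dot PP)^T$, which is (5). In particular, $\dot P$ has norm at most $CN$. The same argument applies to $\tilde P$. ∎

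**Lemma 2 (Approximation).** *If $g$ is $L$-Lipschitz on $[t_{\min},t_{\max}]$, then $\|Qg(\mathbf t)\|\le CLh$ and $\|Dg(\mathbf t)\|\le CL$. Also, $Qf(\mathbf t)=O(\delta)$ and $Df(\mathbf t)=f'(\mathbf t)+o(1)$.*

*Proof.* Put $G(u)=g(t_{\min}+\Lambda u)$, and take Schoenberg's spline $s=\sum_kG(\tau_k^*)B_k$. Here the $B_k$ are the cubic B-splines, and $\tau_k^*$ is the mean of the three middle knots of $B_k$. We use the standard identities [3, Chapters IX–XI]

$$\sum_kB_k=1,\qquad \sum_k\tau_k^*B_k(u)=u,\qquad s'=\sum_k\frac{G(\tau_k^*)-G(\tau_{k-1}^*)}{\tau_k^*-\tau_{k-1}^*}\,B_k^{(2)} .$$

The $B_k^{(2)}$ are the quadratic B-splines, which also sum to one. All B-splines are nonnegative, and at $u_i$ these sums involve only points $\tau_k^*$ within $d_i$ of $u_i$.

It follows that $|(s-G)(u_i)|\le CLd_i$ and $|s'|\le CL$. For $g=f$, Taylor's formula gives $|(s-G)(u_i)|\le Cd_i^2$ and $|(s'-G')(u_i)|\le Cd_i$. By (R3) and (3), $\|d\|\le Ch$ and $\|d^2\|\le C\delta$. All four claims now follow from Lemma 1, the relation $N\delta=o(1)$, and

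$$Qg(\mathbf t)=Q(G-s)(\mathbf u),\qquad Dg(\mathbf t)=s'(\mathbf u)/\Lambda+D(G-s)(\mathbf u).\qquad∎$$

For each $\phi$, define the functions

$$\xi_j(t)=E[X_j\mid X^T\theta=t],\qquad g_\phi(t)=E[f(X^T\theta_0)-f(X^T\theta)\mid X^T\theta=t],$$

and the vectors

$$Z_j(\phi)=f'(\mathbf t)\,\big(\mathbf X_j-\xi_j(\mathbf t)\big),\qquad r(\phi)=\mu-f(\mathbf t)-g_\phi(\mathbf t).$$

By (B2), the entries of $Z_j$ and $r$ are bounded and $C$-Lipschitz in $\phi$. Since $f''$ is continuous, the function $x\mapsto f(x^T\theta_0)-f(x^T\theta)$ tends to zero in $C^2$ as $\phi\to\phi_0$. By (B2) again, the Lipschitz constant of $g_\phi$ then tends to zero.

**Lemma 3 (Concentration).** *There is an event $\mathcal E_n$, of probability at least $1-e^{-\kappa n\delta^2}$, on which every regular design satisfies $\|\tilde Pe\|\le2\delta$ for all $\phi\in V$ and all*

$$e\in\{\varepsilon,\ r,\ \varepsilon\mathbf X_j,\ Z_j:1\le j\le p\}.$$

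*Consequently $Pe=O(\delta)$ and $De=o(1)$ for these vectors.*

*Proof.* Fix $\phi$ and condition on $\mathbf t$. Then $\tilde P$ is a fixed projection of rank at most $2N+4$. The entries of $e$ are independent, centered and uniformly sub-Gaussian. So for each fixed $b$ with $\|b\|=1$, the event $\langle b,e\rangle>\delta/2$ has conditional probability at most $\exp(-n\delta^2/C)$.

By the usual volume argument [14, Chapter 4], the unit sphere of the range of $\tilde P$ has a $1/2$-net with at most $5^{2N+4}$ points. The norm $\|\tilde Pe\|$ is at most twice the maximum of $\langle b,e\rangle$ over this net. Hence

$$\Pr(\|\tilde Pe\|>\delta)\le5^{2N+4}\exp(-n\delta^2/C).$$

Take an $n^{-2}$-net of $V$ with $O(n^{2p})$ points. Let $\mathcal E_n$ be the event that $\max_i|\varepsilon_i|\le n$ and that $\|\tilde Pe\|\le\delta$ for every listed $e$ at every point of this net. Since $N=o(n\delta^2)$, a union bound gives the stated probability.

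On $\mathcal E_n$, Lemma 1 shows that $\phi\mapsto\tilde Pe$ is $CNn$-Lipschitz. Passing to the nearest net point therefore costs at most $CN/n\le\delta$. The last assertion follows from $\|Pe\|\le\|\tilde Pe\|$, Lemma 1 and (3). ∎

Note that $n\delta^2=n^{c+1/5}$. The rest of the proof is deterministic and takes place on $\mathcal E_n$. Let $W=(Z_1(\phi_0),\dots,Z_p(\phi_0))J$ and $\Delta=\phi-\phi_0$.

**Lemma 4 (Quadratic approximation).** *We have $\bar C_0=W^TW/n+o(1)$. For every fixed $K$, the function $H(\phi)-\Delta^T\bar C_0\Delta$ is $o(\lambda)$-Lipschitz on $\{|\Delta|\le K\lambda\}$.*

*Proof.* Let $|\Delta|\le K\lambda$. We have $f'(\mathbf t)\mathbf X_j=Z_j(\phi)+(f'\xi_j)(\mathbf t)$, and $f'\xi_j$ is $C$-Lipschitz. Lemmas 2 and 3 give

$$Q\big(f'(\mathbf t)\mathbf X_j\big)=Z_j(\phi_0)+o(1). \tag{6}$$

Taylor's formula gives $\mu=f(\mathbf t)-f'(\mathbf t)\,\mathbf XJ\Delta+O(\lambda^2)$. Since $Qf(\mathbf t)=O(\delta)=o(\lambda)$, we obtain

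$$Q\mu=-W\Delta+o(\lambda). \tag{7}$$

Next, apply $D$ to $\mu=f(\mathbf t)+g_\phi(\mathbf t)+r$ and to $\mathbf Y=\mu+\varepsilon$. By Lemmas 2 and 3, both $D\mu$ and $D\mathbf Y$ equal $f'(\mathbf t)+o(1)$. Multiply by the entrywise bounded vector $\zeta=\mathbf XJv-\ell(\mathbf t)+O(\lambda)$, and apply $Q$. Lemma 2 gives $Q(f'\ell)(\mathbf t)=O(h)$, so (6) yields

$$Q(\zeta D\mu)=Wv+o(1),\qquad Q(\zeta D\mathbf Y)=Wv+o(1). \tag{8}$$

The vector $D\mathbf Y$ has bounded norm and lies in the range of $\tilde P$. The vector $\varepsilon\zeta$ is a linear combination of $\varepsilon$ and the $\varepsilon\mathbf X_j$ with bounded coefficients. By Lemma 3,

$$\langle Q\varepsilon,\zeta D\mathbf Y\rangle=\langle\tilde P(\varepsilon\zeta),D\mathbf Y\rangle-\langle P\varepsilon,\zeta D\mathbf Y\rangle=O(\delta). \tag{9}$$

Since $H=\|\mathbf Y\|^2-\langle\mathbf Y,P\mathbf Y\rangle$, equations (5) and (7)–(9) give

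$$\dot H=-2\langle Q\mathbf Y,\zeta D\mathbf Y\rangle=2\langle W\Delta,Wv\rangle+o(\lambda).$$

At $\phi_0$ we have $Q\mu=Qf(\mathbf t)=O(\delta)$. There, (5) and (8) give $\dot P\mu=Wv+o(1)+O(N\delta)$. Letting $v$ run through the coordinate directions proves that $\bar C_0=W^TW/n+o(1)$. Therefore $\dot H=2v^T\bar C_0\Delta+o(\lambda)$, which proves the second claim. ∎

*Proof of Theorem 1.* Write $A=\bar C_0$ and $\phi=\phi_0+\lambda z$, with blocks $z=(z_1,z_2)$. By Lemma 4 and Condition 1, both $A$ and $A_{11}^{-1}$ are bounded. Put

$$\tilde z=z_1+A_{11}^{-1}(A_{12}z_2+w/2).$$

The compact set $\mathcal K=\{z:|\tilde z|\le1,\ |z_2|\le1\}$ lies in a ball $\{|z|\le K\}$ with $K$ fixed. On this ball, block 1 of $\phi$ has the correct signs, because $\lambda\to0$. Since $\rho''$ is bounded, Lemma 4 shows that on this ball $\lambda^{-2}R$ differs from

$$z^TAz+w^Tz_1+\rho'(0+)\|z_2\|_1$$

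by an $o(1)$-Lipschitz function. Completing the square gives

$$\lambda^{-2}R=\tilde z^TA_{11}\tilde z+\Psi(z_2)+\Omega(\tilde z,z_2), \tag{10}$$

where $\Omega$ is $o(1)$-Lipschitz and

$$\Psi(z_2)=z_2^T(A_{22}-A_{21}A_{11}^{-1}A_{12})z_2-z_2^TA_{21}A_{11}^{-1}w+\rho'(0+)\|z_2\|_1 .$$

The first term of $\Psi$ is nonnegative because $A$ is a Gram matrix. The second inequality of Condition 1, which is used only here, gives $\Psi(z_2)\ge\eta|z_2|$. Also, $\Psi(0)=0$.

Let $(\tilde z,z_2)$ minimize (10) over $\mathcal K$. Comparison with $(\tilde z,0)$ gives $\eta|z_2|\le o(1)|z_2|$, so $z_2=0$. Comparison with $(0,0)$ then gives $|\tilde z|^2/\bar L_1\le o(1)|\tilde z|$, so $\tilde z=o(1)$. The minimizer is therefore interior to $\mathcal K$. It is a local minimizer of $R$, it has the signs of $\phi_0$, and it lies within $K\lambda$ of $\phi_0$. ∎

*Proof of Remark 1.* Use Lemma 3 only for $\varepsilon$ and the $\varepsilon\mathbf X_j$, for which it holds conditionally on the design. Redefine $Z_j(\phi_0)$ as the value of $Q(f'(\mathbf t)\mathbf X_j)$ at $\phi_0$. When $c<1/5$, we have $N\lambda\to0$. Lemma 1 then gives both (6) and $D(\mu-f(\mathbf t))=O(N\lambda)=o(1)$. These replace the only uses of (B2). ∎

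### S2. Proof of Theorem 2

After an affine change of $X$ and a smooth normalization of $\theta$, we may assume that the support is the unit ball and that $|\theta|=1$. These changes do not alter $\mathbf u$. Let $\varphi$ be the density of $X$.

*Condition (B2).* For $\theta$ near $\theta_0$, choose a matrix $O_\theta$, smooth in $\theta$, whose columns form an orthonormal basis of $\theta^\perp$. For $t^2+s^2\le1$, put

$$T_\chi(\theta,t,s)=\int_{|z|\le1}\chi(t\theta+sO_\theta z)\,dz .$$

Then $E[\psi(X)\mid X^T\theta=t]$ equals $T_{\psi\varphi}/T_\varphi$ at $s=\sqrt{1-t^2}$, and the denominator is bounded below.

The derivatives of $T_\chi$ in $\theta$ and $t$ are bounded by $C\|\chi\|_{C^2}$. Since $T_\chi$ is even in $s$, we also have $|\partial_sT_\chi|\le C|s|\,\|\chi\|_{C^2}$. The factor $|s|$ offsets the bound $|ds/dt|\le1/s$, and (B2) follows.

*Regularity.* Put $\beta=(p-1)/2$. The density of $X^T\theta$ is of order $(1-|t|)^\beta$, uniformly in $\theta$. So if an interval $I\subset[-1,1]$ has length $l$ and distance $m$ from $\{-1,1\}$, then

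$$\Pr(X^T\theta\in I)\asymp l\,(m+l)^\beta. \tag{11}$$

For the lower bound, integrate over the middle half of $I$.

We use the relative Vapnik–Chervonenkis inequality in the form proved in [2, Section 3]. Consider a class of sets with growth function $\Pi$, probabilities $\nu(S)$ and empirical frequencies $\nu_n(S)$. For $x>0$, with probability at least $1-8\Pi(2n)e^{-nx^2/4}$, every set in the class satisfies

$$|\nu_n(S)-\nu(S)|\le x\sqrt{\max\{\nu(S),\nu_n(S)\}} .$$

Apply this to the slabs $\{X^T\theta\in I\}$. They are intersections of two half-spaces, so $\Pi$ grows polynomially. Take $x^2=\pi_n/4$, where $\pi_n=h\gamma^\beta/C$ with $C$ large. By (2), $n\pi_n$ is at least a constant multiple of $n^c\log n$. Hence, with probability $1-o(e^{-n^c})$, every slab of probability at least $\pi_n$ has frequency within a factor of two of its probability. We work on this event.

By (11), both $[-1,-1+\gamma]$ and $[1-\gamma,1]$ contain index values. Thus $1\le\Lambda\le2$. Every cell has length at least $h/2$, so (R1) holds.

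On the scale of $t$, every cell has $l\ge h/2$ and $m+l\ge\gamma$. By (11), each seventh of a cell has probability at least $\pi_n$, and at least a fixed fraction of the probability of the cell. This proves (R2).

If $\gamma=h$, then (R3) is immediate. Otherwise, $d_i>5h$ only when $u_i$ lies in one of the first three or last three cells. In that case $t_i$ is within $7\gamma$ of $\pm1$. By (11), the fraction of such points is $O(\gamma^{\beta+1})=O(\gamma\delta^2\log n)=o(\delta^2)$. This proves (R3). ∎

### S3. Proof of Corollary 3

Part (a) follows from Theorem 1 by a union bound.

For (b), Markov's inequality shows that the events $\{\Pr(\mathcal E_n^c\mid\mathbf X)>e^{-2n^c}\}$ have summable probabilities. So do the events that the design is not regular. The claim follows from the Borel–Cantelli lemma and Theorem 1.

For (c), the matrix $W^TW/n$ is an average of bounded i.i.d. matrices with mean $\Sigma$. By Hoeffding's inequality and Lemma 4, $\bar C_0$ lies in any fixed neighborhood of $\Sigma$ with probability $1-o(e^{-n^c})$. This gives almost sure convergence. If $\Sigma$ satisfies Condition 1, then so does every matrix close enough to it, with constants $2\bar L_1$ and $\eta/2$. Part (a) then applies. ∎
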